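# A SHARP DIMENSION BOUND FOR THE QUALIFICATION OF POINTWISE EQUALITY STATE CONSTRAINTS WITH NONNEGATIVE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear quadratic control of the Neumann problem for $-\Delta+I$ in dimension $d=2$ or $3$. The controls are nonnegative $L^2$ functions, and the state must equal $1$ on a compact subset $E$ of the domain. Azé verified an Attouch–Brezis qualification condition when $E$ is a point. We show that this condition is equivalent to the existence of an $L^2$ multiplier for all state and control targets, and that it forces the Assouad dimension of $E$ to be strictly less than $d/2$. The bound is sharp: every $s\in(d-2,d/2)$ is the dimension of a set for which the condition holds, and of another for which it fails. The condition holds for every regular arc when $d=3$ and for none when $d=2$.

**Key words.** Optimal control, state constraints, qualification conditions, harmonic measure, Assouad dimension.

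**AMS subject classifications.** 49K20, 49N15, 31B05, 28A80.

**1. Introduction.** In [4], D. Azé derives optimality conditions for state–constrained elliptic control problems from a qualification condition of Attouch–Brezis type [3], extending results of M. Bergounioux [5]. When the condition holds in $L^2$, the multiplier is square integrable and the optimality system decouples. Remark 2 of [4] verifies the condition for nonnegative controls and a state prescribed at one point, although the positive cone of $L^2$ has empty interior. In this note we ask how large a set can take the place of that point.

Let $\Omega\subset\mathbf R^d$, $d\in\{2,3\}$, be a smooth bounded domain, and let $E\subset\Omega$ be nonempty and compact. Set
$$H=L^2(\Omega),\qquad H_+=\{v\in H: v\ge0\},\qquad W=\{y\in H^2(\Omega):\partial_\nu y=0\}.$$
Then $W\subset C(\overline\Omega)$, and $A=-\Delta+I$ is an isomorphism from $W$ onto $H$. Let $K=\{y\in W:y=1\text{ on }E\}$. Given $z_d,v_d\in H$, the problem
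$$\min\Big\{\tfrac12\|y-z_d\|_2^2+\tfrac12\|v-v_d\|_2^2:\ Ay=v,\ y\in K,\ v\in H_+\Big\}\tag{1}$$
has the feasible pair $(1,1)$ and a unique solution $(\bar y,\bar v)$. We call $E$ *qualified* if the condition of [4] holds, namely
$$H=\mathbf R_+\big(A(K)-H_+\big).\tag{$S_H$}$$

In section 2 we show that $(S_H)$ is necessary if an $L^2$ multiplier is to exist for all $(z_d,v_d)$, and that a qualified set has Assouad dimension less than $d/2$. Hence no weaker assumption on the constraints can give such a multiplier rule beyond this dimension. In section 3 we prove that sets whose blow-ups are all polar are qualified, which covers regular arcs in $\mathbf R^3$. We then construct qualified and nonqualified sets of every dimension in $(d-2,d/2)$. We do not give a geometric characterization of the qualified sets in that range.

For finite $E$, multipliers exist by the partially finite duality of J. M. Borwein and A. S. Lewis [6]. We know of no earlier verification of $(S_H)$ for an infinite set $E$. Expressing a qualification condition as an a priori estimate is a theme of [12]. The potential theory below is related to the integrability of positive superharmonic functions (see [1]) and to the construction of Cantor sets with evenly spread harmonic measure [9]. A difference is that our estimate must hold for functions that change sign. We borrow three tools: J. Bourgain's lower bound for harmonic measure [7], H. Furstenberg's blow-up argument [11], and the approximation method of L. Caffarelli and I. Peral [8] as developed by Z. Shen [14].

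We write $B(x,r)$ for open balls, $B_r=B(0,r)$, and $[u]_B$ for the mean of $u$ over $B$. Lebesgue measure is $|\cdot|$ and Hausdorff measure is $\mathcal H^s$. The Assouad dimension $\dim_AE$ is the infimum of those $s$ for which there is $C$ such that each $E\cap B(x,R)$ is covered by $C(R/r)^s$ balls of radius $r$, whenever $0<r<R$. It is at least the Hausdorff dimension. A *blow-up* of $E$ is a compact set, possibly empty, which is the Hausdorff limit of sets
$$E_k=r_k^{-1}(E-x_k)\cap\overline B_2,\qquad x_k\in\mathbf R^d,\quad r_k\to0.\tag{2}$$
Every such sequence has a convergent subsequence. We use classical facts on potentials and Hausdorff measures from [2] and [13].

Let $U=\Omega\setminus E$, and regard $L^2(U)$ as a subspace of $H$. If $y\in H^2$ vanishes on $E$, its first and second derivatives vanish a.e. on $E$. Therefore
$$\mathcal M=\{Ay:y\in W,\ y=0\text{ on }E\}$$
is a closed subspace of $L^2(U)$, and $A(K)=1+\mathcal M$. Let $\mathcal Q$ be the orthogonal complement of $\mathcal M$ in $L^2(U)$. Any function orthogonal to $\mathcal M$ solves $\Delta q=q$ in $U$, and so is analytic there.

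The following is Theorem 2.2 of [4], applied with $Z=H$, $f=v_d$ and $\mathcal U_{\rm ad}=H_+-v_d$.

**Theorem 1.1.** *Let $\bar p=A^{-1}(\bar y-z_d)$. If $E$ is qualified, there exists $\bar q\in H$ such that*
$$\bar p-\bar q\perp\mathcal M,\qquad\langle\bar v-v_d+\bar q,\,v-\bar v\rangle\ge0\quad\text{for all }v\in H_+.\tag{3}$$

The second relation implies $\bar q=v_d-\bar v$ on $\{\bar v>0\}$. We shall also use that the gradient of the cost, as a function of $v$ alone, is $\bar p+\bar v-v_d$.

**2. The dimension bound.**

**2.1. Qualification and multipliers.** We first show that (3) can fail for smooth data.

**Example 2.1.** Let $\Omega=B_2$, $E=\partial B_1$ and $v_d=0$. Take a radial $\bar v\ge0$ in $C_c^\infty(B_1)$, normalized so that $\bar y=A^{-1}\bar v$ equals $1$ on $E$.

Let $P_n\in H^1(\Omega)$ be the least norm extensions of smooth probability densities on $E$ tending to a Dirac mass. Then $P_n\ge0$ and $P_n\in\mathcal Q$. In $B_1$ they converge locally uniformly to a Poisson kernel $P$ of $A$. The Poisson kernel of the Laplacian is not in $L^2(B_1)$, and it differs from $P$ by the Green potential of an integrable function, which is in $L^2$. Hence $P\notin L^2(B_1)$.

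Choose $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $\bar v$. Set $\bar p=-\bar v-\chi P$ and $z_d=\bar y-A\bar p\in C^\infty(\overline\Omega)$. For every feasible $v$,
$$\langle\bar p+\bar v,v-\bar v\rangle=\lim_n\langle-\chi P_n,v-\bar v\rangle=\lim_n\langle(1-\chi)P_n,v\rangle\ge0,$$
so $\bar v$ is optimal. If (3) held, then $\bar q-\bar p$ would equal $P$ on $\{\bar v>0\}$, hence on $B_1$ by analyticity. This is impossible for $\bar q\in H$.

The general situation is described by two theorems, whose proofs are completed together in subsection 2.2.

**Theorem 2.1.** *The following are equivalent.*

(a) *$E$ is qualified.*

(b) *For all $z_d,v_d\in H$, the solution of* (1) *satisfies* (3) *for some $\bar q\in H$.*

(c) *There exists $C$ such that*
$$\|q\|_2\le C\big(\|q\|_1+\|q^-\|_2\big)\quad\text{for all }q\in\mathcal Q.\tag{4}$$

**Theorem 2.2.** *These conditions imply $\dim_AE<d/2$.*

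**Lemma 2.3.** *Condition* (b) *implies* (c).

*Proof.* Suppose that (4) fails. Choose $q_n\in\mathcal Q$ with $\|q_n\|_2\ge n$ and $\|q_n\|_1+\|q_n^-\|_2\le2^{-n}$. Set
$$q=\sum q_n,\qquad S=\sum|q_n|\in L^1,\qquad R=\sum q_n^-\in L^2.$$
Then $\Delta q=q$ in $U$. Moreover $q\notin L^2(U)$, because $q+R\ge q_n^+$ for all $n$.

We construct a feasible control $\bar v$ such that $S$ is square integrable on $\{\bar v>0\}$. By Vitali's theorem, $U$ is covered up to a null set by disjoint balls $V_j$ with closures in $U$. Let $m_j=1+[S]_{V_j}$, and let $V_j'$ be the concentric ball of measure $2^{-d}|V_j|/m_j$. Each $|q_n|$ is subharmonic in $U$, so $S\le2^dm_j$ on $V_j'$.

Let $\phi\ge1$ be the entire radial solution of $\Delta\phi=\phi$ with $\phi(0)=1$. For $u\in\mathcal Q$ and a ball $B$ with center $x_0$ and closure in $U$, we have $\int_Bu=u(x_0)\int_B\phi(x-x_0)\,dx$. Hence there are numbers $0<a_j\le Cm_j$ such that
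$$\int_{V_j}u=a_j\int_{V_j'}u\quad\text{for all }u\in\mathcal Q.$$
Set $\bar v=1_E+\sum_ja_j1_{V_j'}$. Then
$$\sum_j\int_{V_j'}(\bar v^2+S^2)\le C\sum_jm_j|V_j|<\infty .$$
The function $\bar v-1\in L^2(U)$ is orthogonal to $\mathcal Q$. It therefore lies in $\mathcal M$, and $\bar v$ is feasible.

The series
$$\zeta=\sum_n\big(q_n-q_n^+1_{\{\bar v=0\}}\big)$$
converges in $H$, being dominated by $S1_{\{\bar v>0\}}+R$. For feasible $v$ we have $\langle q_n,v-\bar v\rangle=0$, whence
$$\langle\zeta,v-\bar v\rangle=-\sum_n\int_{\{\bar v=0\}}q_n^+v\le0.$$
Thus $\bar v$ is optimal for $z_d=A^{-1}\bar v$ and $v_d=\bar v+\zeta$, with $\bar p=0$.

A multiplier $\bar q$ in (3) would solve $\Delta\bar q=\bar q$ in $U$ and equal $\zeta=q$ on each $V_j'$. By analyticity it would equal $q$ on each $V_j$, hence a.e. in $U$. This contradicts $q\notin L^2(U)$. ∎

**Lemma 2.4.** *Assume* (4). *There is $C$ such that, for every $g\in L^2(U)$, some $y\in W$ satisfies*
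$$y=0\text{ on }E,\qquad\|y\|_{H^2}\le C\|g\|_2,\qquad-\Delta y\ge g-C\|g\|_2\ \text{ a.e. in }\Omega.\tag{5}$$
*If moreover $|E|=0$, then $E$ is qualified.*

*Proof.* Since $\|q\|_1=\int q+2\int q^-$, there are $C_1,C_2>0$ with
$$\|q\|_2\le C_1\int q+C_2\|q^-\|_2\quad\text{on }\mathcal Q.$$
Consider the convex set
$$\mathcal C=\mathcal M+\{C_11_U-v:\ v\in L^2(U),\ v\ge0,\ \|v\|_2\le C_2\}.$$
It is closed, because the second summand is weakly compact. Its support function in $L^2(U)$ is $C_1\int q+C_2\|q^-\|_2$ on $\mathcal Q$ and $+\infty$ elsewhere. Hence $\mathcal C$ contains the unit ball of $L^2(U)$.

So if $\|g\|_2=1$, we can write $g=Ay+C_11_U-v$ with $y=0$ on $E$, $v\ge0$ and $\|Ay\|_2\le C$. Since $\|y\|_\infty\le C\|y\|_{H^2}$, we obtain (5). If $|E|=0$, the same decomposition reads $g=C_1\big(A(1+y/C_1)-v/C_1\big)$, which gives $(S_H)$. ∎

**Remark 1.** The control target in Lemma 2.3 can be replaced by an operator $N$ as in [4]. Choose a constant $c$ such that $e=c-\zeta$ satisfies $\langle e,\bar v\rangle>0$, and set
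$$Nv=v-\frac{\langle v,\bar v\rangle}{\|\bar v\|_2^2}\,\bar v+\frac{\langle v,e\rangle}{\langle\bar v,e\rangle}\,e .$$
This operator is symmetric and coercive. With the control cost $\frac12\langle Nv,v\rangle$ and $z_d=A^{-1}\bar v+c$, the gradient at $\bar v$ is again $-\zeta$. The same contradiction then applies to $\bar q-\bar p$.

**2.2. Sets of dimension at least $d/2$.** Let $F$ be a compact subset of a smooth bounded domain $D$. For $\varphi\ge0$ in $C_c^\infty(D)$, let $u_\varphi\in\varphi+H^1_0(D\setminus F)$ be harmonic in $D\setminus F$. Set $h_\varphi=u_\varphi1_{D\setminus F}$.

The map $\varphi\mapsto h_\varphi$ is additive and positively homogeneous, $0\le h_\varphi\le\max\varphi$, and $h_\varphi$ is subharmonic in $\mathbf R^d\setminus F$. By the weak maximum principle, $u\le h_\varphi$ in $D\setminus F$ whenever $u\in H^1(D)\cap C(\overline D)$ is subharmonic in $D\setminus F$ and $u\le\varphi$ on $F\cup\partial D$.

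We claim that, with $C$ independent of $\varphi$,
$$\Big|\int_Dh_\varphi\,\Delta y\Big|\le C\|h_\varphi\|_1\|y\|_{H^2(D)}\quad\text{for all }y\in H^2(D)\text{ vanishing on }F.\tag{6}$$
Indeed, let $\chi\in C_c^\infty(D)$ equal $1$ near $F$. The function $\chi y$ is continuous and vanishes on $\partial(D\setminus F)$, so it belongs to $H^1_0(D\setminus F)$. Also $\Delta(\chi y)=0$ a.e. on $F$. Thus
$$\int_D h_\varphi\Delta(\chi y)=-\int_D\nabla u_\varphi\cdot\nabla(\chi y)=0.$$
On the support of $1-\chi$, subharmonicity gives $h_\varphi\le C\|h_\varphi\|_1$. This proves (6).

We say that $F$ is *concentrating in $D$* if there are functions $q_n=h_{\varphi_n}$ with $\|q_n\|_2=1$ and $\|q_n\|_1\to0$.

**Lemma 2.5.** *Assume* (4). *Then $E$ is not concentrating in $\Omega$. If moreover $|E|=0$, no blow-up of $E$ is concentrating in $B_3$.*

*Proof.* If $E$ were concentrating in $\Omega$, we could apply (5) with $g=q_n$, multiply by $q_n$ and use (6). This gives $1\le C\|q_n\|_1$, a contradiction.

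Now let $|E|=0$, and suppose that the limit $F$ of the sets (2) is concentrating in $D=B_3$. Then $F\neq\emptyset$, so $B(x_k,3r_k)\subset\Omega$ for large $k$. Apply (5) to $g(x)=r_k^{-2}q_n((x-x_k)/r_k)$, whose norm is $r_k^{d/2-2}$. The functions $y_{n,k}(x)=y(x_k+r_kx)$ satisfy
$$y_{n,k}=0\text{ on }E_k,\qquad\|\nabla^2y_{n,k}\|_{L^2(D)}\le C,\qquad-\Delta y_{n,k}\ge q_n-Cr_k^{d/2}.$$
By Poincaré's inequality there are affine functions $\ell_{n,k}$ with $\|y_{n,k}+\ell_{n,k}\|_{H^2(D)}\le C$. Along a diagonal subsequence in $k$, for every $n$, the functions $y_{n,k}+\ell_{n,k}$ converge weakly in $H^2(D)$ and uniformly to some $y_n$. We have $\|y_n\|_{H^2}\le C$ and $-\Delta y_n\ge q_n$.

If $\xi^k\in E_k$ tends to $\xi\in F$, then $y_n(\xi)=\lim_k\ell_{n,k}(\xi^k)$. Hence every finite matrix $(y_{n_i}(\xi_j))$ with $\xi_j\in F$ is a limit of matrices of rank at most $d+1$. The restrictions $y_n|_F$ therefore span a space of dimension at most $d+1$.

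Choose a basis $y_{n_i}|_F$ of that space and write $y_n|_F=\sum_ic_{n,i}\,y_{n_i}|_F$. The coefficients are bounded, since the $y_n$ are uniformly bounded. So $z_n=y_n-\sum_ic_{n,i}y_{n_i}$ is bounded in $H^2(D)$ and vanishes on $F$. Now
$$1\le-\int q_n\Delta y_n=-\int q_n\Delta z_n-\sum_ic_{n,i}\int q_n\Delta y_{n_i}.$$
The first term on the right tends to $0$ by (6). The others tend to $0$ because $q_n\rightharpoonup0$ in $L^2$. This is a contradiction. ∎

We recall a standard property of potentials. Let $\mu$ be a measure carried by $B(x,r)$, with $\mu(B(z,\tau))\le C\tau^\sigma$ for all balls and some $\sigma>d-2$. Let $u$ be its Green potential in $B(x,2r)$, extended by zero. Then $u$ is continuous, belongs to $H^1(\mathbf R^d)$, is subharmonic off the support of $\mu$, and satisfies
$$0\le u\le Cr^{\sigma+2-d},\qquad u(x)\ge c\,r^{2-d}\mu(B(x,r)).\tag{7}$$

**Lemma 2.6.** *If $\mathcal H^{d/2}(F)>0$, then $F$ is concentrating in $D$.*

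*Proof.* If $|F|=0$, let $\sigma=d/2$ and let $\mu\neq0$ be a Frostman measure of exponent $\sigma$ on $F$. If $|F|>0$, let $\sigma=d$ and let $\mu$ be Lebesgue measure on $F$. In both cases $\sigma>d-2$. Put $\theta_r(x)=r^{-\sigma}\mu(B(x,r))$. We claim that
$$\int_{\mathbf R^d\setminus F}\theta_r\ge c\,r^{d/2}\qquad(0<r\le1).\tag{8}$$
In the first case this is Fubini's theorem. In the second, the integral equals $r^{-d}\int_{B_r}|(F+a)\setminus F|\,da$. If $j$ is an integer with $j|a|>\operatorname{diam}F$, then
$$|F|=|(F+ja)\setminus F|\le j\,|(F+a)\setminus F|.$$
So $|(F+a)\setminus F|\ge c|a|$, and the integral is at least $cr\ge cr^{d/2}$.

Fix $r_0\le1$ with $3r_0<\operatorname{dist}(F,\partial D)$, and let $r_k=2^{-k}r_0$. Given $n$, choose finitely many points $x_i\in F$ and functions $\varphi_i\ge0$ in $C_c^\infty(B(x_i,r_n))$ such that $\sum\varphi_i\le1$, with equality on $F$. The functions $h_i=h_{\varphi_i}$ satisfy $\sum_i\|h_i\|_1\le|D|$.

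Let $r=r_k$ with $1\le k\le n$, and let $x\notin F$ satisfy $\theta_r(x)>0$. Then $B(x,2r)\subset D$. The sum of the $\varphi_i$ with $|x_i-x|<3r$ equals $1$ on $F\cap B(x,2r)$. As in [7], compare the corresponding sum of the $h_i$ with the potential of $\mu|_{B(x,r)}$, divided by its upper bound in (7). This gives
$$\sum_i1_{B(x_i,3r)}(x)\,h_i(x)\ge c\,\theta_r(x).\tag{9}$$

Set $g_i=\sum_{k=1}^nr_k^{-d/2}1_{B(x_i,3r_k)}$. Then
$$\|g_i\|_2^2\le C\sum_{k,l=1}^n2^{-|k-l|d/2}\le Cn.$$
By (8) and (9),
$$cn\le\sum_i\int g_ih_i\le C\sqrt n\sum_i\|h_i\|_2 .$$
Hence some nonzero $h_i$ satisfies $\|h_i\|_2\ge c\sqrt n\,\|h_i\|_1$, with $c$ independent of $n$. ∎

The next lemma is known (see [11] and [10]). We include its short proof.

**Lemma 2.7.** *If $\dim_AE\ge s>0$, some blow-up $F$ of $E$ satisfies $\mathcal H^s(F)>0$.*

*Proof.* Fix an integer $m$ and $0<t<s$. Since $\dim_AE>t$, there are an integer $n$ and a dyadic cube $I_0$ of side at most $2^{-m}$ such that more than $2^{md+nt}$ of its subcubes of depth $n$ meet $E$. Choose a point of $E$ in each, and let $\nu$ be the counting measure on these points.

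Among the subcubes $I$ of $I_0$ of depth $j\in\{0,\dots,n\}$, choose one that maximizes $2^{jt}\nu(I)$. Then
$$2^{nt+(n-j)d}\ge2^{jt}\nu(I)>2^{md+nt},$$
so $n-j>m$. By maximality, $\nu(I')\le2^{-it}\nu(I)$ for every subcube $I'$ of $I$ of relative depth $i\le m$.

Rescale $I$ to $[0,1)^d\subset B_2$ and normalize $\nu|_I$. Let $m\to\infty$ and $t\to s$. Along a subsequence we obtain a probability measure $\mu$ on a blow-up $F$ with $\mu(B(x,r))\le Cr^s$ for all balls. Hence $\mathcal H^s(F)>0$. ∎

*Proof of Theorems 2.1 and 2.2.* Theorem 1.1 gives (a)$\Rightarrow$(b), and Lemma 2.3 gives (b)$\Rightarrow$(c). Assume (c). The first part of Lemma 2.5 and Lemma 2.6 give $\mathcal H^{d/2}(E)=0$. Hence $|E|=0$, and (a) follows from Lemma 2.4.

The second part of Lemma 2.5 and Lemma 2.6 now give $\mathcal H^{d/2}(F)=0$ for every blow-up $F$. By Lemma 2.7, $\dim_AE<d/2$. ∎

**Remark 2.** The weaker condition $L^\infty(\Omega)\subset\mathbf R_+(A(K)-H_+)$ holds for every $E$, since $g=t\big(A1-(1-g/t)\big)$ for large $t$. So the coupled conditions of [4], with a multiplier in $(L^\infty)^*$, are always available. Theorem 2.2 limits the decoupled system with a multiplier in $L^2$.

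**3. Sharpness of the bound.**

**3.1. A sufficient condition.** The functions in (4) change sign. The following criterion involves only nonnegative harmonic functions, but it must be checked on every blow-up.

**Theorem 3.1.** *Assume that there are $t>2$ and $C_0$ such that every blow-up $F$ of $E$ satisfies $|F|=0$ and*
$$[h^t]_{B_1}^{1/t}\le C_0\,[h]_{B_2}\quad\text{for all }h\ge0\text{ harmonic in }B_2\setminus F.\tag{10}$$
*Then $E$ is qualified.*

*Proof.* Put $p=3/2$. We prove (4) in three steps.

*Step 1.* We claim that for each $\varepsilon>0$ there are $r_\varepsilon>0$ and $C_\varepsilon$ with the following property. If $q\in\mathcal Q$ and $B$ is a ball of radius at most $r_\varepsilon$ with $2B\subset\Omega$, then some $h\ge0$ on $B$ satisfies
$$[h^t]_B^{1/t}\le2C_0\,[|q|]_{2B},\qquad[|q-h|]_B\le\varepsilon\,[|q|^p]_{2B}^{1/p}+C_\varepsilon[q^-]_{2B}.\tag{11}$$

Otherwise there is a counterexample for $r_\varepsilon=1/k$ and $C_\varepsilon=k$, for each $k$. Rescaling and normalizing, we get functions $q_k$ on $B_2$ with $[|q_k|^p]_{B_2}=1$ and $\Delta q_k=r_k^2q_k$ in $B_2\setminus E_k$. We may assume that $E_k\to F$. Since the choice $h=0$ fails,
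$$2^d\ge[|q_k|]_{B_1}>\varepsilon+k\,[q_k^-]_{B_2}.$$
By interior estimates, a subsequence converges locally uniformly in $B_2\setminus F$ to a harmonic function $h$. The convergence also holds in $L^1(B_2)$, because $|F|=0$ and the sequence is bounded in $L^p$. The last display shows that $h\ge0$ and $h\not\equiv0$. By (10), this $h$ satisfies (11) for large $k$, a contradiction.

*Step 2.* Fix an open set $\omega\supset E$ with $\overline\omega\subset\Omega$, and $\chi\in C_c^\infty(\omega)$ equal to $1$ near $E$. Let $g\in H$ vanish on $\omega$, and let $z=A^{-1}g$. Then $g-A(\chi z)\in\mathcal M$, and interior regularity gives $\|A(\chi z)\|_\infty\le C\|g\|_2$. So $|\langle q,g\rangle|\le C\|q\|_1\|g\|_2$ for $q\in\mathcal Q$, that is,
$$\|q\|_{L^2(\Omega\setminus\omega)}\le C\|q\|_1.\tag{12}$$

*Step 3.* We may assume $2r_\varepsilon<\operatorname{dist}(\omega,\partial\Omega)$. Extend $q\in\mathcal Q$ by zero, and let $M$ be the uncentered maximal operator. Set
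$$\Theta=\varepsilon\,(M|q|^p)^{1/p}+C_\varepsilon Mq^-,\qquad\lambda_0=\|q\|_1/|B_{r_\varepsilon/5}|.$$
Let $\lambda>\lambda_0$. For a.e. $x\in\omega$ with $|q(x)|>\lambda$, there is a largest ball centered at $x$ on which the mean of $|q|$ equals $\lambda$. Its radius is less than $r_\varepsilon/5$. Select disjoint balls $V_j$ of this family such that the $5V_j$ cover $\omega\cap\{|q|>\lambda\}$ up to a null set. Then $V_j\subset\{Mq\ge\lambda\}$ and $[|q|]_{10V_j}\le\lambda$.

Step 1, applied to $5V_j$, gives functions $h_j\ge0$ with
$$[h_j^t]_{5V_j}\le(2C_0\lambda)^t,\qquad\int_{5V_j}|q-h_j|\le5^d\int_{V_j}\Theta .$$
For $L\ge1$ we have $(|q|-L\lambda)^+\le|q-h_j|+(L\lambda)^{1-t}h_j^t$ on $5V_j$. Summing over $j$,
$$\int_\omega(|q|-L\lambda)^+\le C\int_{\{Mq\ge\lambda\}}\big(\Theta+L^{1-t}\lambda\big).$$
For $\lambda\le\lambda_0$ the left side is at most $\|q\|_1$. Integrating over $\lambda>0$ gives
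$$\frac1{2L}\int_\omega q^2\le\lambda_0\|q\|_1+C\int\Theta\,Mq+CL^{1-t}\int(Mq)^2 .$$
By (12) and the maximal theorem in $L^2$ and $L^{4/3}$,
$$\|q\|_2^2\le C\big(L\varepsilon+L^{2-t}\big)\|q\|_2^2+C_{L,\varepsilon}\big(\|q\|_1^2+\|q^-\|_2\|q\|_2\big),$$
where $C$ does not depend on $L$ or $\varepsilon$. Choose $L$ large and then $\varepsilon$ small, so that the first term can be absorbed. This proves (4), and Theorem 2.1 applies. ∎

**Corollary 3.2.** *If every blow-up of $E$ is polar, then $E$ is qualified. In particular, when $d=3$, every finite union of compact regular $C^1$ arcs in $\Omega$ is qualified.*

*Proof.* A compact polar set $F$ has measure zero, and a nonnegative harmonic function in $B_2\setminus F$ extends to a superharmonic function in $B_2$. The weak Harnack inequality then gives (10) with $t=5/2$ and a constant independent of $F$.

If $E$ is a finite union of such arcs, each $E\cap B(x,R)$ is covered by $CR/r$ balls of radius $r<R$. So every blow-up has finite $\mathcal H^1$ measure, and such sets are polar in $\mathbf R^3$. ∎

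**Example 3.1.** Let $d=2$. By Theorem 2.2, no arc is qualified. Suppose that $\Omega$ contains a segment $[0,e]$ with $e\ne0$. The set $\{0\}\cup\{2^{-j}e:j\ge1\}$ has countable blow-ups, so it is qualified. The set $\{0\}\cup\{e/j:j\ge1\}$ has Assouad dimension $1$, so (3) fails for some data.

**3.2. Qualified Cantor sets.**

**Theorem 3.3.** *For every $s\in(d-2,d/2)$ there is a qualified self-similar set $E\subset\Omega$ whose Hausdorff and Assouad dimensions equal $s$.*

*Proof.* For a large integer $n$, set $\delta=1/n$, $N=n^{d-1}$ and $\rho=N^{-1/s}$. Let $a_1,\dots,a_N$ be the points of $\delta\{0,\dots,n-1\}^{d-1}\times\{0\}$, and let $S_i(x)=a_i+\rho x$. Since $s<d-1$, for large $n$ we have $5\rho<\delta/4$, and the balls $S_i(\overline B_5)$ are disjoint subsets of $B_{3/2}$. The attractor $T=\bigcup_iS_i(T)\subset B_{3/2}$ therefore has both dimensions equal to $s$.

Let $E$ be a small homothetic copy of $T$ in $\Omega$. It has the same blow-ups as $T$. We verify the assumption of Theorem 3.1.

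*Step 1: a barrier.* Remove from the slab $\{|x_d|<1\}$ the closed balls of radius $1/4$ centered on $\mathbf Z^{d-1}\times\{0\}$. Let $\beta$ be the periodic harmonic function in the remaining domain which equals $0$ on the spheres and $1$ on $\{|x_d|=1\}$. Extend it by $0$ in the balls, and by $1+\Lambda(|x_d|-1)$ outside the slab, where $\Lambda=\max|\nabla\beta|$. The extension is subharmonic. By Hopf's lemma, its normal derivative from outside the balls has a positive lower bound.

Let $\sigma_{a,r}$ denote the uniform probability measure on $\partial B(a,r)$. The function $b_0(x)=\delta\beta(x/\delta)$ vanishes on each $B(a_i,\delta/4)$ and satisfies
$$0\le b_0\le\delta+\Lambda|x_d|,\qquad\Delta b_0\ge\frac\kappa N\sum_i\sigma_{a_i,\delta/4},$$
with $\kappa>0$ independent of $n$.

Let $w$ be the radial function vanishing outside $B_{\delta/4}$ with $\Delta w=\sigma_{0,3\rho}-\sigma_{0,\delta/4}$. It equals a constant $-\gamma$ on $B_{3\rho}$, and $-\gamma\le w\le0$. Here $\gamma\le C\log(1/\rho)$ if $d=2$, and $\gamma\le C/\rho$ if $d=3$. Since $N=\rho^{-s}$ with $s>d-2$, we have $\gamma\le N$ for large $n$. Set
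$$b=b_0+\frac\kappa N\Big(\gamma+\sum_iw(\cdot-a_i)\Big).$$
Then $b=0$ on every $B(a_i,3\rho)$, hence near $T$. With $C$ independent of $n$,
$$0\le b\le C\ \text{ on }B_5,\qquad\Delta b\ge\frac\kappa N\sum_i\sigma_{a_i,3\rho}.$$

*Step 2: an estimate off $T$.* Let $h\ge0$ be harmonic in $B_5\setminus T$, and put $m(h)=\int h\,d\sigma_{0,3}$. Fix $\chi\ge0$ in $C_c^\infty(B_4)$ equal to $1$ on $B_2$. Since $b$ vanishes near $T$,
$$\frac\kappa N\sum_im(h\circ S_i)\le\int\chi h\,d(\Delta b)=\int b\,(2\nabla\chi\cdot\nabla h+h\Delta\chi)\le C\,m(h).$$
The last step uses Harnack's inequality and gradient estimates in the fixed shell $\{3/2<|x|<5\}$. Thus $\sum_im(h\circ S_i)\le C_*N\,m(h)$, with $C_*$ independent of $n$.

Each $h\circ S_i$ is again harmonic in $B_5\setminus T$. Writing $S_\alpha$ for the composition along a word $\alpha$, we obtain
$$\sum_{|\alpha|=k}m(h\circ S_\alpha)\le(C_*N)^k\,m(h).$$
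Choose $t$ with $2<t<d/s$. Then fix $n$ so large that
$$\eta=\rho^d(C_*N)^t=C_*^tN^{t-d/s}<1.$$
From now on constants may depend on $n$.

The set $Y=\overline B_3\setminus\bigcup_iS_i(B_3)$ is compact in the connected open set $B_5\setminus T$. So $\sup_Yh\le C\,m(h)$ by Harnack's inequality. The sets $S_\alpha(Y)$ cover $B_3\setminus T$, whence
$$\int_{B_3}h^t\le C\sum_{k\ge0}\rho^{kd}\sum_{|\alpha|=k}m(h\circ S_\alpha)^t\le C\,m(h)^t\sum_{k\ge0}\eta^k.$$
By the mean value property, it follows that
$$\|h\|_{L^t(B_3)}\le C\|h\|_{L^1(B_5)}.\tag{13}$$

*Step 3: blow-ups.* Let $F$ be a blow-up of $T$ at scales $r_k$. Decompose $T$ into its pieces of the generation $j_k$ for which $\rho^{j_k}/r_k\in(\rho/10,1/10]$. The balls $S_\alpha(B_5)$ of one generation are disjoint, so a bounded number of rescaled pieces meet $\overline B_2$. Passing to a subsequence, we find that $F$ lies in a finite union of sets $c_i+\lambda T$, where $\rho/10\le\lambda\le1/10$ and the balls $B(c_i,5\lambda)$ are disjoint. In particular $|F|=0$.

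Let $h\ge0$ be harmonic in $B_2\setminus F$. If $B(c_i,3\lambda)$ meets $B_1$, then $B(c_i,5\lambda)\subset B_2$, and (13) applies there after scaling. The remaining points of $B_1$ are at distance at least $\lambda$ from $F$, so at those points $h\le C\lambda^{-d}\|h\|_{L^1(B_2)}$. Summing gives (10) with a constant independent of $F$. ∎

**3.3. Nonqualified sets of small dimension.** The last construction shows that no dimension bound above $d-2$ is sufficient for qualification.

**Theorem 3.4.** *For every $s\in(d-2,d/2)$ there is a compact set $E\subset\Omega$, with Hausdorff and Assouad dimensions equal to $s$, which is not qualified.*

*Proof.* Assume $0\in\Omega$, and put $\varepsilon=4^{-d-1}$. Let $T\subset B_{1/10}$ be a homothetic copy of the set constructed above. Its natural measure $\mu$ satisfies $\mu(B(x,r))\le Cr^s$. Let $u$ be the Green potential of $\mu$ in $B_{1/5}$, extended by zero and normalized so that $\max u=1$.

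Cover the unit sphere by finitely many translates of the open set $\{u>1-\varepsilon\}$, each of which meets the sphere. Let $u^*$ be the maximum of the corresponding translates of $u$, and let $T^*$ be the union of the corresponding translates of $T$. Then $u^*\in H^1$ is continuous, subharmonic off $T^*$, and supported in $\{3/5\le|x|\le7/5\}$. Moreover $0\le u^*\le1$, and $u^*>1-\varepsilon$ near the unit sphere.

For $k_0$ large, set
$$E=\{0\}\cup\bigcup_{k\ge k_0}4^{-k}T^*\subset\Omega .$$
Its Hausdorff dimension is $s$. A ball $B(x,R)$ with $|x|>2R$ meets a bounded number of the pieces $4^{-k}T^*$. Any other ball lies in $B_{3R}$, and $E\cap B_{3R}$ is covered by
$$C+C\sum_{r\le4^{-k}\le5R}(4^{-k}/r)^s\le C(R/r)^s$$
balls of radius $r<R$. Hence $\dim_AE=s$.

Choose $\varphi_n\in C_c^\infty(B(0,2\cdot4^{-n}))$ with $0\le\varphi_n\le1$ and $\varphi_n=1$ for $|x|\le\frac75\,4^{-n}$. Let $h=h_{\varphi_n}$, relative to $F=E$ and $D=\Omega$. By comparison, $h\ge u^*(4^n\cdot)$ off $E$, so
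$$\|h\|_2\ge c\,4^{-nd/2}.$$

Let $O_k=\{x\in U:|x|>4^{-k}\}$ and $m_k=\sup_{O_k}h$. For $k\le n-1$ we use the following form of the maximum principle. If $\psi\ge0$ in $H^1(\Omega)$ is superharmonic in $U$, and $h\le\psi$ in $O_k$ near the sphere $\{|x|=4^{-k}\}$, then $h\le\psi$ in $O_k$. Indeed, $(h-\psi)^+1_{O_k}$ is subharmonic in $U$. It lies in $H^1_0(U)$, being an $H^1$ function dominated by $|u_{\varphi_n}-\varphi_n|$. So it vanishes.

Let $k_0\le k\le n-2$. Apply this principle in $O_{k+1}$ with $\psi=m_{k+1}\big(1-u^*(4^k\cdot)\big)$. It gives $h\le\varepsilon m_{k+1}$ near $\{|x|=4^{-k}\}$. A second application, in $O_k$ with constant $\psi$, gives $m_k\le\varepsilon m_{k+1}$. Since $m_{n-1}\le1$, we obtain $m_k\le\varepsilon^{n-1-k}$, and therefore
$$\|h\|_1\le C\,4^{-nd}+C\sum_{k=k_0}^{n-1}4^{-kd}\varepsilon^{n-1-k}\le C\,4^{-nd}.$$
Thus $\|h\|_2/\|h\|_1\to\infty$ as $n\to\infty$, and $E$ is concentrating in $\Omega$. By Lemma 2.5 and Theorem 2.1, it is not qualified. ∎
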